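# Learning every one-hidden-layer neural network in polynomial time from Gaussian mixture data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that Gaussian mixture inputs can remove the computational hardness of learning one-hidden-layer neural networks. Consider a mixture of $d\cdot\mathrm{poly}(1/\epsilon)$ spherical Gaussians in $\mathbb R^d$ with random means and uniformly distributed variances. With high probability over the mixture, every teacher network with a bounded monotone activation and bounded total output weight can be learned to error $\epsilon$ from i.i.d. samples, in time polynomial in the dimension, the width and $1/\epsilon$. The hidden weights and the signs of the output weights are arbitrary, and the teacher may depend on the mixture. We determine exactly which unimodal laws of the variances permit this in the statistical query model, and show that more than $d/2$ components are needed. For equal variances and a sigmoid teacher, a new tensor initialization followed by gradient descent recovers the weights in polynomial time whenever they have comparable bounded norms and pairwise separated directions, however wide the network is.

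**Index Terms.** Gaussian mixture model, neural networks, sample complexity, tensor methods, statistical queries

## I. Introduction

Neural networks are trained successfully in practice, although learning even one hidden layer is hard in the worst case. Most of the theory therefore adopts the teacher-student setup with standard Gaussian inputs. This assumption does not remove the hardness. With binary labels, statistical query (SQ) algorithms still need superpolynomial resources [11], [12], even when the teacher is an average of threshold neurons with well-separated weights [13].

One line of work obtains guarantees by restricting the teacher. Tensor methods recover the hidden weights when these, or their tensor powers of a fixed order, are robustly linearly independent [2]–[5]. Li, Zhang and Wang [1] carry this approach to Gaussian mixtures with identity covariances. Their initialization needs linearly independent weights, and their bounds deteriorate as the means move away from zero. They leave the influence of the variances as an open direction.

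A second line asks only for a small generalization error. Under standard Gaussian inputs, ReLU networks with positive output weights are now learnable in polynomial time [7], [8], following [6]. With exact labels, a constant number of negative weights can be allowed [9]. For arbitrary signs, the running time in [10] is exponential in the width. Kernel methods handle sigmoid networks when both inputs and weights have bounded norm [26], which excludes inputs of norm $\sqrt d$.

A third line changes the data. A random bias helps for Boolean formulas [14], and a random shift helps for a single neuron [15]. Examples from a random walk help for Boolean formulas [16]. Chosen queries help for ReLU networks [17] and for separated or independent neurons [18], [19].

None of these results gives a polynomial-time learner for unrestricted teachers from i.i.d. samples. We show that a typical Gaussian mixture admits one, although each of its components is by itself a hard input distribution.

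**Contributions:**

1. **Polynomial-time learning of all teachers:** One algorithm learns every teacher under a typical mixture, with no condition on rank, separation or signs (Theorem 1 and Corollary 1).

2. **Characterization of the influence of the variances:** If a component has variance $t$, the complexity is governed by $\mathbb E(1-t)^m$. Polynomial SQ learning of all teachers is possible exactly when this quantity decays at most polynomially in $m$. The linear dependence of the number of components on $d$ is also necessary (Theorem 2 and Corollary 2).

3. **Weight recovery without a condition number:** In the model of [1] with polynomially many random means, pairwise separation replaces linear independence. The width may be exponential in $d$ (Theorem 3).

The algorithm compresses high-order tensors one index at a time. This technique comes from tensor trains [21] and quantum tomography [22], and was developed for learning in [20], [6], [8]. For networks, [6] and [8] obtain positive semidefinite moment matrices from positive output weights. We obtain them from the variation of the moments across mixture components, where signs do not matter. This is related in spirit to the use of correlated examples in [16].

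**Notations:** Vectors and tensors carry the Euclidean norm, and an order-$r$ tensor is identified with a vector in $\mathbb R^{d^r}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. $C$ and $c$ denote positive constants, absolute unless stated otherwise. We write $Z\sim\mathcal N(0,1)$ and $z\sim\gamma:=\mathcal N(0,I_d)$.

The orthonormal Hermite polynomials are $h_r$. The symmetric tensor $S_r(z)$ is defined by $\langle S_r(z),u^{\otimes r}\rangle=h_r(u^\top z)$ for unit $u$. Every $f\in L^2(\gamma)$ equals $\sum_r\langle F_r,S_r\rangle$ with $F_r=\mathbb E[fS_r]$, and $\|f\|_\gamma^2=\sum_r\|F_r\|^2$. For a possibly non-symmetric tensor $T$, we have $\mathbb E\langle T,S_r\rangle^2\le\|T\|^2$.

## II. Problem Formulation

A *variance profile* $\tau$ is either a point mass in $(0,1)$ or a bounded unimodal density on $[0,1]$. Fix arbitrary centers $c_1,\dots,c_L\in\mathbb R^d$. Draw $t_l\sim\tau$ and $\nu_l\sim\gamma$ independently, and let
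$$
\mathcal X=\frac1L\sum_{l=1}^L\mathcal N(\mu_l,t_lI_d),\qquad \mu_l=c_l+\sqrt{1-t_l}\,\nu_l. \tag{1}
$$
The scaling normalizes the data: averaged over the draw, component $l$ is $\mathcal N(c_l,I_d)$. The mixture is drawn once, and all training and test inputs are then i.i.d. from it. If all $t_l=1/2$, multiplying the inputs by $\sqrt2$ gives the model of [1], with equal mixing weights and arbitrary means perturbed by $\mathcal N(0,I_d)$.

Let $\phi:\mathbb R\to[0,1]$ be nondecreasing. Examples are the sigmoid $1/(1+e^{-s})$, the probit (the normal distribution function), the threshold and a clipped ReLU. A *teacher* is a function
$$
H(x)=\sum_{j=1}^Ka_j\phi(w_j^\top x+b_j),\qquad \sum_j|a_j|\le A,\quad\|w_j\|\le B, \tag{2}
$$
with values in $[0,1]$. Here $A\ge1$, and $B=\infty$ is allowed. Labels satisfy $y\in[0,1]$ and $\mathbb E[y\mid x]=H(x)$. The teacher of [1] is the special case
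$$
H(W^*;x)=\frac1K\sum_{j=1}^K\phi(w_j^{*\top}x),\qquad y\in\{0,1\}. \tag{3}
$$

The generalization error of a predictor $\widehat H$ is $\|\widehat H-H\|_{\mathcal X}^2=\mathbb E_{x\sim\mathcal X}(\widehat H(x)-H(x))^2$, which is its excess squared risk. The profile and the activation enter our bounds through
$$
q(m)=\mathbb E_{t\sim\tau}(1-t)^m,\qquad
\zeta(m)=\sup_{0\le s\le B,\ b\in\mathbb R}\ \sum_{r>m}\big(\mathbb E[\phi(sZ+b)h_r(Z)]\big)^2 .
$$

As in [1], the learner knows the mixture. Proposition 1 removes this assumption in high dimension. Running times count real arithmetic, elementary functions, random draws and singular value decompositions.

## III. Algorithm

The initialization in [1] uses tensors of order at most three for the whole mixture. We use tensors of high order, one for each component.

**Definition 1.** For $1\le l\le L$ and $r\ge0$, let $Q_{l,r}=\mathbb E\big[H(\mu_l+\sqrt{t_l}\,z)\,S_r(z)\big]$.

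Write $w_j=\|w_j\|u_j$ with $u_j$ a unit vector. Then
$$
Q_{l,r}=\sum_ja_j\beta_{l,j,r}\,u_j^{\otimes r},\qquad
\beta_{l,j,r}=\mathbb E\big[\phi(w_j^\top\mu_l+\|w_j\|\sqrt{t_l}\,Z+b_j)\,h_r(Z)\big]. \tag{4}
$$
Thus $Q_{1,r},\dots,Q_{L,r}$ lie in a common space of dimension at most $K$. Subroutine 1 approximates these spaces for $r\le m$.

The order $m$ may be polynomially large, so we need an estimator of $S_r$ whose variance does not grow with $r$. We use a discrete form of Itô's representation of Hermite polynomials by iterated integrals [23].

Let $N=2m^2$. Let $O$ be the reflection of $\mathbb R^{N+1}$, with coordinates $0,\dots,N$, that exchanges $e_0$ and $\mathbf 1/\sqrt{N+1}$. Given an input $x_0$ from component $l$, simulate independent *companions* $x_1,\dots,x_N$ from that component. For $1\le k\le N$ and $r\le m$, set
$$
z_k=\frac1{\sqrt{t_l}}\sum_{i=0}^NO_{ki}x_i,\qquad
J_r=\theta_r\sum_{k_1<\dots<k_r}z_{k_1}\otimes\dots\otimes z_{k_r},\qquad
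\theta_r=\frac{(N+1)^{r/2}}{\sqrt{r!}\binom Nr},
$$
with $J_0=1$.

> **Subroutine 1: Compressed Tensor Estimation** (parameters $m,\xi,\delta$)
>
> 1. Tag each sample with a component drawn from the posterior $\Pr(l\mid x)$. Let $n_0=\lceil16mKd/(\delta\xi^2)\rceil$.
> 2. Set $E_0=U_0=1$. Let $\widehat Q_{l,0}=v_{l,0}$ be the average of $n_0$ labels with tag $l$.
> 3. For $r=1,\dots,m$:
>    - Set $E_r=U_{r-1}\otimes I_d$.
>    - For each $l$, let $v_{l,r}$ be the average of $yE_r^\top J_r$ over $n_0$ fresh samples with tag $l$, each with fresh companions.
>    - Let the columns of $G_r$ be the top $K$ left singular vectors of $[v_{1,r},\dots,v_{L,r}]$. Take $G_r=I$ if this matrix has at most $K$ rows.
>    - Set $U_r=E_rG_r$ and $\widehat Q_{l,r}=U_rG_r^\top v_{l,r}$.

The matrices $E_r$ and $U_r$ have orthonormal columns and are never formed. We store only $G_r$ and $v_{l,r}$, which have at most $Kd$ rows. Starting from $s_{0,k}=1$ and $s_{r,0}=0$ for $r\ge1$, compute
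$$
s_{r,k}=s_{r,k-1}+G_r^\top(s_{r-1,k-1}\otimes z_k).
$$
Then $U_r^\top J_r=\theta_rs_{r,N}$ and $E_r^\top J_r=\theta_r\sum_ks_{r-1,k-1}\otimes z_k$. Each sample therefore costs $\mathrm{poly}(m,K,d)$ operations.

> **Algorithm 1: Prediction**
>
> 1. Run Subroutine 1 with $\xi^2=\epsilon\,q(m)/(56m^2)$.
> 2. For each $l$, store $n_1=\lceil200/(\epsilon\delta)\rceil$ new sets of companions.
> 3. Let $\widehat H_l(x)$ be the average over these sets of $\sum_{r\le m}\langle\widehat Q_{l,r},J_r\rangle$ with $x_0=x$, clipped to $[0,1]$.
> 4. Return $\widehat H(x)=\sum_l\Pr(l\mid x)\widehat H_l(x)$.

Algorithm 2 recovers the weights of a sigmoid teacher (3) when all $c_l=0$ and $t_l=1/2$. For an odd order $r=2k+1$, let $\kappa(s)=\mathbb E[\phi(sZ)h_r(Z)]$. The order, the step size and the batch size are specified in Section V-E.

> **Algorithm 2: Gradient Descent with Compressed Tensor Initialization**
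>
> 1. Run Subroutine 1 with $m=12r$ and $\xi=2^{-9r}$. Set $\widehat F=2^{r/2}L^{-1}\sum_l\widehat Q_{l,r}$.
> 2. Contract the middle index of $\widehat F$ with $g\sim\gamma$. Compute the top $K$ left singular vectors of the resulting $d^k\times d^k$ matrix $Y$.
> 3. Reshape the $j$-th vector as a $d\times d^{k-1}$ matrix, and let $\hat u_j$ be its top left singular vector.
> 4. Choose $\hat s_j$ with $1/B\le|\hat s_j|\le B$ such that $\kappa(\hat s_j)$ is closest to $K\langle\widehat F,\hat u_j^{\otimes r}\rangle$. Let $W_0$ have columns $\hat s_j\hat u_j$.
> 5. From $W_0$, run gradient descent on the cross-entropy loss, with a fresh batch at each step.

The tensor $\widehat F$ is a tensor train of rank at most $K$. Steps 2–4 therefore reduce to contractions of its cores and to matrices of polynomial size [21].

## IV. Theoretical results

Theorem 1 states that a mixture with enough components is good for all teachers at once. In particular, the teacher may be chosen by an adversary who has seen the mixture.

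**Theorem 1.** *Let $\epsilon,\delta\in(0,1/4)$, and let $m\ge1$ satisfy $A^2\zeta(m)\le\epsilon/8$. Suppose that*
$$
L\ge Cd\left(\frac{A^2m^2}{q(m)\,\epsilon\delta}\right)^2. \tag{5}
$$
*With probability at least $1-\delta$, the mixture (1) has the following property. For every teacher (2), Algorithm 1 uses*
$$
n=O\left(L\Big(\frac{Kd\,m^4}{q(m)\,\epsilon\delta}+\log L\Big)\right)
$$
*samples and, with probability at least $1-\delta$, returns $\widehat H$ with $\|\widehat H-H\|_{\mathcal X}^2\le\epsilon$. Training and each evaluation of $\widehat H$ take time $\mathrm{poly}(n)$.*

**Corollary 1.** *In each of the following cases, $L=d\cdot\mathrm{poly}(A/(\epsilon\delta))$ components suffice, and the running time is $\mathrm{poly}(d,K,A,1/\epsilon,1/\delta)$.*

- *(a) $\tau$ is uniform on $[0,1]$ or on $[0,1/2]$, $\phi$ is arbitrary, and $B=\infty$.*
- *(b) $\tau$ is uniform on $[1/\log(A/\epsilon),1]$, $\phi$ is the sigmoid, and $B=O(1)$.*
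- *(c) All variances equal $1/2$, $\phi$ is the probit, and $B=O(1)$.*

**Remark 1:** Case (a) covers the teacher of [1] for every $W^*\in\mathbb R^{d\times K}$. Cases (b) and (c) show that smooth activations do not require very tight components. For the sigmoid with equal variances and $B=O(1)$, the bound has an extra factor $\exp(O(\log^2(A/\epsilon)))$.

**Remark 2:** If the teacher is fixed before the mixture is drawn, the factor $d$ in (5) can be replaced by $m^2$. The sample complexity is then linear in the number $Kd$ of weights.

Theorem 2 shows that both many components and small variances are needed in general. An SQ algorithm asks for expectations $\mathbb E\psi(x,y)$ of functions with values in $[0,1]$, and may receive any answer within a tolerance $\alpha$.

The hard teachers use the planar construction of [11]. Let $K\ge3$ be odd and $s>0$, and suppose $\phi(v)+\phi(-v)=1$ for $v\ne0$. For a $d\times2$ matrix $V$ with orthonormal columns, let $H_V$ be the teacher (3) with
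$$
w_j^*=sV\big(\cos(2\pi j/K),\ \sin(2\pi j/K)\big)^\top .
$$

**Theorem 2.** *Let $d\ge16K$, and consider either of two settings.*

- *(a) $\mathcal X$ is any mixture of at most $d/2$ spherical Gaussians, and $V$ is uniform subject to being orthogonal to all the means. Put $\chi=(8K/d)^{K/2}$.*
- *(b) $\mathcal X$ follows (1) with zero centers and any $L$, and $V$ is uniform. Put $\chi=\mathbb E_{t\sim\tau}(1-t/2)^K$.*

*For any SQ algorithm that knows $\mathcal X$ and makes $T$ queries of tolerance $\alpha$, there are valid answers such that, with probability at least $1-(T+1)\sqrt\chi/\alpha$,*
$$
\|\widehat H-H_V\|_{\mathcal X}^2\ge\|H_V-\tfrac12\|_{\mathcal X}^2-\alpha .
$$
*For the threshold activation, $\|H_V-\frac12\|^2_{\mathcal X}=1/(4K^2)$.*

**Corollary 2.** *Fix a profile $\tau$, zero centers, $A=1$, $B=\infty$ and $\delta=1/10$.*

- *(a) If $q(m)\ge m^{-c}$ for some $c$ and all $m\ge2$, then all teachers are learnable in the sense of Theorem 1 in time $\mathrm{poly}(d,K,1/\epsilon)$, with $L=d\cdot\mathrm{poly}(1/\epsilon)$.*
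- *(b) Otherwise, whatever $L$ is, no SQ algorithm with $T$ and $1/\alpha$ polynomial in $d,K,1/\epsilon$ learns all threshold teachers in that sense.*

**Remark 3:** Algorithm 1 uses the labels only through averages of features with bounded second moments. After truncating these features, it is an SQ algorithm. Corollary 2 is therefore a dichotomy within one model of computation.

**Remark 4:** Theorem 2(a) includes the standard Gaussian and each single component of (1). Efficient learning comes from combining the components. The cost of nonzero means in the bounds of [1] is thus only part of their effect, since many different means also make hard teachers learnable.

Weights cannot be identified without some assumption, because neurons may cancel. Theorem 3 shows that pairwise separation suffices in the model of [1]. Here the number of components does not depend on the accuracy.

**Theorem 3.** *Fix $B\ge1$ and $\Delta\in(0,1/2]$. There is $C=C(B,\Delta)$ for which the following holds. Let $\delta\in(0,1/4)$, $R=dK/\delta$ and $L\ge R^C$, and let all $c_l=0$ and $t_l=1/2$. With probability at least $1-\delta$, the mixture has the following property. Take any $\epsilon\in(0,1/4)$ and any sigmoid teacher (3) with*
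$$
1/B\le\|w_j^*\|\le B,\qquad |u_i^\top u_j|\le1-\Delta\quad(i\ne j).
$$
*With probability at least $1-\delta$, there is a permutation matrix $P$ such that the iterates of Algorithm 2 satisfy*
$$
\|W_i-W^*P\|_F\le(1-R^{-C})^i+\epsilon/2\qquad\text{for }0\le i\le\lceil R^C\log(2/\epsilon)\rceil .
$$
*In particular, the last iterate has error at most $\epsilon$. The algorithm uses $n=R^{O(C)}\big(L\log L+\epsilon^{-2}\log^2(1/\epsilon)\big)$ samples and $\mathrm{poly}(n)$ time.*

**Proposition 1.** *Suppose that $\tau$ is supported in $[0,3/4]$ and $d\ge C\log(n/(\epsilon\delta))$. Then Theorems 1 and 3 hold for a learner that knows only $L$ and $\tau$ about the mixture, with $\mathrm{poly}(n)$ samples and with $\epsilon,\delta$ multiplied by constants.*

## V. Proofs

### A. Three properties of the mixture

For a given network, $\overline{\mathbb E}$ denotes expectation over an independent copy of the mixture, with the network held fixed. Define
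$$
\widehat\Sigma_r=\frac1L\sum_lQ_{l,r}Q_{l,r}^\top,\qquad
\Sigma_r=\overline{\mathbb E}\,\widehat\Sigma_r,\qquad
F_{l,M}=\mathbb E[H(c_l+z)S_M(z)].
$$
Also let $\pi_{M,r}(t)=\binom Mrt^r(1-t)^{M-r}$ and $p_{M,r}=\mathbb E_\tau\pi_{M,r}(t)$. Then $p_{M,0}=q(M)$ and $\sum_rp_{M,r}=1$.

The first lemma says that $\Sigma_r$ sees the first $r$ indices of every higher-order tensor, with no cancellation between orders.

**Lemma 1.** *For every orthogonal projection $P$ on $\mathbb R^{d^r}$,*
$$
\operatorname{tr}(P\Sigma_r)=\frac1L\sum_l\sum_{M\ge r}p_{M,r}\,\|(P\otimes I)F_{l,M}\|^2 . \tag{6}
$$
*Moreover, $\overline{\mathbb E}Q_{l,r}=\mathbb E_\tau[t^{r/2}]\,F_{l,r}$.*

*Proof.* The generating function of the Hermite polynomials gives
$$
h_M(\sqrt t\,a+\sqrt{1-t}\,b)=\sum_r\sqrt{\pi_{M,r}(t)}\,h_r(a)h_{M-r}(b).
$$
The tensors $u^{\otimes M}$ span the symmetric tensors. Hence, for fixed $t$ and in $L^2$ of $(z,\nu)$,
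$$
H(c_l+\sqrt{1-t}\,\nu+\sqrt t\,z)=\sum_{M}\sum_{r\le M}\sqrt{\pi_{M,r}(t)}\,\langle F_{l,M},S_r(z)\otimes S_{M-r}(\nu)\rangle .
$$
So $Q_{l,r}$ is the sum over $M\ge r$ of $\sqrt{\pi_{M,r}(t_l)}\,F_{l,M}$, with its last $M-r$ indices contracted against $S_{M-r}(\nu_l)$. Only the term $M=r$ has nonzero mean in $\nu_l$, which gives the second claim. The tensor $(P\otimes I)F_{l,M}$ is symmetric in its last $M-r$ indices. Parseval's identity in $\nu_l$, averaged over $t_l$, gives (6). ∎

**Lemma 2.** *If $a\le r\le M\le m$, then $p_{M,r}\le p_{M,a}/q(m)$.*

*Proof.* It suffices to show that $r\mapsto p_{M,r}$ is unimodal, since then
$$
p_{M,a}\ge\min(p_{M,0},p_{M,r})\ge q(M)\,p_{M,r}\ge q(m)\,p_{M,r}.
$$
For a point mass, this is the unimodality of the binomial law.

Otherwise let $t_*$ be a mode of the density. Its distributional derivative is $\omega_+-\omega_-$, for finite positive measures supported on $[0,t_*]$ and $[t_*,1]$ respectively. For $1\le r\le M$, the function $\pi_{M+1,r}$ vanishes at $0$ and $1$, and its derivative is $(M+1)(\pi_{M,r-1}-\pi_{M,r})$. Integration by parts gives
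$$
(M+1)(p_{M,r}-p_{M,r-1})=\int\pi_{M+1,r}\,d\omega_+-\int\pi_{M+1,r}\,d\omega_- .
$$
If $t_*\in\{0,1\}$, one integral vanishes and the sequence is monotone. Otherwise divide by $\pi_{M+1,r}(t_*)$. The ratio $\pi_{M+1,r}(t)/\pi_{M+1,r}(t_*)$ is nonincreasing in $r$ for $t\le t_*$ and nondecreasing in $r$ for $t\ge t_*$. The normalized difference is therefore nonincreasing in $r$, so it can change sign only from positive to negative. ∎

Next we compare the drawn mixture with its average, for all networks at once. A *wedge* is an intersection of two open or closed half-spaces in $\mathbb R^{d+1}$, with trivial half-spaces allowed. Let
$$
\mathsf D=\sup_{\text{wedges }\mathcal W}\Big|\frac1L\sum_l\Big(\mathbf 1\{(\mu_l,\sqrt{t_l})\in\mathcal W\}-\Pr\{(\mu_l,\sqrt{t_l})\in\mathcal W\}\Big)\Big| .
$$
Wedges have VC dimension $O(d)$. A class of VC dimension $v$ has Rademacher average $O(\sqrt{v/L})$ on any $L$ points [24, Section 8.3]. Symmetrization needs only independence of the points, so
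$$
\mathbb E\,\mathsf D\le C\sqrt{d/L}. \tag{7}
$$

**Lemma 3.** *For every $r$ and every function $H$ of the form (2), of any width and range,*
$$
\|\widehat\Sigma_r-\Sigma_r\|_*\le A^2\mathsf D,\qquad
\Big\|\frac1L\sum_l(Q_{l,r}-\overline{\mathbb E}Q_{l,r})\Big\|\le A\mathsf D,\qquad
\big|\|H\|_{\mathcal X}^2-\overline{\mathbb E}\|H\|_{\mathcal X}^2\big|\le A^2\mathsf D .
$$

*Proof.* We have $\phi(s)=\int_0^1\mathbf 1\{\phi(s)>v\}\,dv$, and each set $\{\phi>v\}$ is a half-line, possibly empty or the whole line. So for fixed $Z$, the value $\phi(w_j^\top\mu_l+\|w_j\|\sqrt{t_l}Z+b_j)$ is an average of half-space indicators at the point $(\mu_l,\sqrt{t_l})$. A product of two such values is an average of wedge indicators.

Write $\beta_{l,i,r}\beta_{l,j,r}$ using independent copies $Z,Z'$ in (4). Since $\mathbb E|h_r(Z)h_r(Z')|\le1$, the number
$$
e_{ij}=\frac1L\sum_l\big(\beta_{l,i,r}\beta_{l,j,r}-\overline{\mathbb E}\beta_{l,i,r}\beta_{l,j,r}\big)
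$$
satisfies $|e_{ij}|\le\mathsf D$. The first claim follows from
$$
\widehat\Sigma_r-\Sigma_r=\sum_{i,j}a_ia_je_{ij}\,u_i^{\otimes r}(u_j^{\otimes r})^\top. \tag{8}
$$
The second claim is the same argument with one factor. The third is the same argument with $(Z,Z')=(u_i^\top z,u_j^\top z)$ and without the Hermite factors. ∎

### B. Analysis of Subroutine 1

**Lemma 4.** *Let $x_0$ come from component $l$, and put $z=(x_0-\mu_l)/\sqrt{t_l}$. Then $\mathbb E[J_r\mid x_0]=S_r(z)$. For arbitrary tensors $T_r$ of order $r$,*
$$
\mathbb E\Big(\sum_{r\le m}\langle T_r,J_r\rangle\Big)^2\le2\sum_{r\le m}\|T_r\|^2 .
$$

*Proof.* Rows $1,\dots,N$ of $O$ are orthonormal and orthogonal to $\mathbf 1$, and $O_{k0}=(N+1)^{-1/2}$. Hence the $z_k$ are independent standard Gaussians, each with covariance $(N+1)^{-1/2}I_d$ with $z$.

Under the change of measure $e^{s^\top z-\|s\|^2/2}$, they remain independent and have mean $s/\sqrt{N+1}$. Then $J_r$ has mean $s^{\otimes r}/\sqrt{r!}$, and so does $S_r(z)$. These exponentials span a dense subspace of $L^2(\gamma)$, which proves the first claim.

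Terms with different index sets $\{k_1,\dots,k_r\}$ are orthogonal. The second moment is therefore $\sum_r\theta_r^2\binom Nr\|T_r\|^2$, and
$$
\theta_r^2\binom Nr=\prod_{i=1}^r\Big(1-\frac i{N+1}\Big)^{-1}\le\Big(1-\frac{r(r+1)}{2(N+1)}\Big)^{-1}\le2 .\qquad∎
$$

**Lemma 5.** *Suppose that $\|\widehat\Sigma_r-\Sigma_r\|_*\le\xi^2$ for all $r\le m$. Given $O(L(mn_0+\log(L/\delta)))$ samples, with probability at least $1-\delta/2$, Subroutine 1 satisfies, for all $r\le m$,*
$$
\frac1L\sum_l\|\widehat Q_{l,r}-Q_{l,r}\|^2\le\frac{7m\xi^2}{q(m)}+\frac1L\sum_l\sum_{M>m}p_{M,r}\|F_{l,M}\|^2 . \tag{9}
$$

*Proof.* The tags are uniform, and an input with tag $l$ has the law of component $l$. By the Chernoff bound, every tag occurs at least $(m+1)n_0$ times, except with probability $\delta/4$.

Condition on the earlier rounds. By Lemma 4, $v_{l,r}$ is an unbiased estimate of $E_r^\top Q_{l,r}$ with mean squared error at most $2Kd/n_0$. By Markov's inequality and a union bound, except with probability $\delta/4$,
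$$
\frac1L\sum_l\|v_{l,r}-E_r^\top Q_{l,r}\|^2\le\xi^2\qquad\text{for all }r\le m. \tag{10}
$$
The rest of the proof is deterministic.

*Loss in one round.* Let $\Pi_r=U_rU_r^\top$. Round $a$ discards the range of the orthogonal projection
$$
P_a=\Pi_{a-1}\otimes I_d-\Pi_a=E_a(I-G_aG_a^\top)E_a^\top .
$$
Let $X$ and $\widetilde X$ have columns $E_a^\top Q_{l,a}/\sqrt L$ and $v_{l,a}/\sqrt L$. By (4), $X$ has rank at most $K$, and by (10), $\|X-\widetilde X\|_F\le\xi$. The optimality of the truncated singular value decomposition gives $\|(I-G_aG_a^\top)\widetilde X\|_F\le\xi$. Hence
$$
\operatorname{tr}(P_a\widehat\Sigma_a)=\|(I-G_aG_a^\top)X\|_F^2\le4\xi^2,\qquad\text{so}\qquad\operatorname{tr}(P_a\Sigma_a)\le5\xi^2 .
$$

*Effect on later rounds.* Telescoping gives $I-\Pi_r=\sum_{a=1}^rP_a\otimes I$. Apply (6) to $I-\Pi_r$. The terms with $M>m$ contribute at most the last term of (9). By Lemma 2 and then (6) at order $a$, the other terms contribute
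$$
\sum_{a=1}^r\frac1L\sum_l\sum_{M=r}^mp_{M,r}\|(P_a\otimes I)F_{l,M}\|^2
\le\frac1{q(m)}\sum_{a=1}^r\operatorname{tr}(P_a\Sigma_a)\le\frac{5m\xi^2}{q(m)} .
$$

*Total error.* Replacing $\Sigma_r$ by $\widehat\Sigma_r$ adds at most $\xi^2$. This bounds $\operatorname{tr}((I-\Pi_r)\widehat\Sigma_r)=L^{-1}\sum_l\|(I-\Pi_r)Q_{l,r}\|^2$. The remaining error is $\widehat Q_{l,r}-\Pi_rQ_{l,r}=U_rG_r^\top(v_{l,r}-E_r^\top Q_{l,r})$. It is orthogonal to $(I-\Pi_r)Q_{l,r}$, and by (10) it adds at most another $\xi^2$. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By (5), (7) and Markov's inequality, $A^2\mathsf D\le\xi^2$ with probability at least $1-\delta$. This event does not involve the teacher. On it, Lemma 3 gives the hypothesis of Lemma 5 for every teacher.

On component $l$, write $x=\mu_l+\sqrt{t_l}z$ and let $\widetilde H_l(x)=\sum_{r\le m}\langle\widehat Q_{l,r},S_r(z)\rangle$. By the triangle inequality over the neurons, both $\sum_{r>m}\|Q_{l,r}\|^2$ and $\sum_{M>m}\|F_{l,M}\|^2$ are at most $A^2\zeta(m)$. Sum (9) over $r$ and use $\sum_rp_{M,r}=1$ to obtain
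$$
\frac1L\sum_l\mathbb E_z(\widetilde H_l-H)^2\le\frac{14m^2\xi^2}{q(m)}+2A^2\zeta(m)\le\frac\epsilon2 .
$$

Since $|H|\le1$, (10) gives $L^{-1}\sum_{l,r}\|\widehat Q_{l,r}\|^2\le2+2(m+1)\xi^2\le4$. By Lemma 4, the unclipped average in step 3 of Algorithm 1 has conditional mean $\widetilde H_l(x)$. Its expected squared distance from $\widetilde H_l$, averaged over $l$, is at most $8/n_1$. With probability at least $1-\delta/2$ over the stored companions, this squared distance is at most $\epsilon/12$.

Finally, $(\sqrt{\epsilon/2}+\sqrt{\epsilon/12})^2\le\epsilon$. Clipping does not increase the error. By Jensen's inequality, neither does the posterior average in step 4. ∎

For Remark 2, fix the teacher before the draw. Since $|\beta_{l,j,r}|\le1$, we have $\mathbb E|e_{ij}|\le L^{-1/2}$. By (8), $\mathbb E\|\widehat\Sigma_r-\Sigma_r\|_*\le A^2/\sqrt L$. Markov's inequality and a union bound over $r\le m$ then give the hypothesis of Lemma 5.

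*Proof of Corollary 1.* We bound $\zeta$ and $q$ in each case.

(a) Let $\psi$ be the indicator of a half-line, with Hermite coefficients $\psi_r$. The path $\vartheta\mapsto Z\cos\vartheta+Z'\sin\vartheta$ is stationary and crosses any level at most twice per period. So $\psi$ differs on two $\rho$-correlated Gaussians with probability at most $\arccos(\rho)/\pi$. Equivalently,
$$
\sum_r(1-\rho^r)\psi_r^2\le\frac{\arccos\rho}{2\pi}.
$$
Take $\rho=1-1/m$ and use $\arccos\rho\le\pi/(2\sqrt m)$. This gives $\sum_{r>m}\psi_r^2\le m^{-1/2}$. Every $\phi(sZ+b)$ is an average of such indicators, so $\zeta(m)\le m^{-1/2}$. Thus $m=O(A^4/\epsilon^2)$ suffices, and $q(m)\ge1/(m+1)$.

(b) The sigmoid has the representation
$$
\phi(s)=\frac12+\int_0^\infty\frac{\sin(\omega s)}{\sinh(\pi\omega)}\,d\omega . \tag{11}
$$
The squared moduli of the Hermite coefficients of $e^{i\omega sZ}$ are the Poisson probabilities with mean $\omega^2s^2$. For $\omega\le\sqrt m/(3B)$, their sum over $r>m$ is at most $(\omega B)^{2m+2}/(m+1)!\le\omega^2B^23^{-m}$. For larger $\omega$, bound the sum by $1$. Integrating in (11) gives, for $m\ge9B^2$,
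$$
\sqrt{\zeta(m)}\le B\,3^{-m/2}+e^{-\sqrt m/B}.
$$
So $m=O(\log^2(A/\epsilon))$ suffices. With $t_0=1/\log(A/\epsilon)$, we have $q(m)=(1-t_0)^m/(m+1)$, which is inverse polynomial in $A/\epsilon$.

(c) For the probit, $\phi(sZ+b)=\Pr(sZ+Z'+b\ge0\mid Z)$. Its $r$-th Hermite coefficient is $(s^2/(1+s^2))^{r/2}$ times that of a half-line indicator. Hence $\zeta(m)\le(B^2/(1+B^2))^m$. So $m=O(\log(A/\epsilon))$ suffices, and $q(m)=2^{-m}$. ∎

### D. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Write $f_V(x)=H_V(x)-\frac12=f(V^\top x)$. The planar function $f$ is odd and invariant under rotation by $2\pi/K$. Its angular frequencies are therefore odd multiples of $K$. Hence $f$ is orthogonal to all polynomials of degree below $K$, under every centered spherical Gaussian. For the threshold activation, $(K\pm1)/2$ neurons are active at almost every point, so $|f|=1/(2K)$.

Let $V'$ be an independent copy of $V$, and put $\rho=\|V^\top V'\|$. Suppose the two are uniform in a space of dimension $d'$. Each of the four entries of $V^\top V'$ is distributed as a coordinate of a random unit vector, so its $L^K$ norm is at most $\sqrt{K/d'}$. Bounding $\rho$ by the Frobenius norm gives $\|\rho\|_{L^K}\le2\sqrt{K/d'}$.

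Let $Q^V_{l,r}$ be the tensors of Definition 1 for $f_V$. They lie in the range of $V^{\otimes r}$, so
$$
|\langle Q_{l,r}^V,Q_{l,r}^{V'}\rangle|\le\tfrac12\rho^r\big(\|Q_{l,r}^V\|^2+\|Q_{l,r}^{V'}\|^2\big). \tag{12}
$$
We claim that $\mathbb E|\langle f_V,f_{V'}\rangle_{\mathcal X}|\le\chi$.

In setting (a), $V^\top\mu_l=0$, so $Q_{l,r}^V=0$ for $r<K$. By (12), the expectation is at most $\mathbb E\rho^K$, and $d'\ge d/2$ gives the claim.

In setting (b), first average (12) over the mixture, using (6) with $P=I$. Only orders $M\ge K$ occur, and $\sum_r\rho^rp_{M,r}=\mathbb E_\tau(1-t+t\rho)^M$. The expectation is therefore at most $\mathbb E(1-t+t\rho)^K$. Minkowski's inequality in $\rho$, with $\|\rho\|_{L^K}\le1/2$, gives the claim.

Now fix the mixture and the algorithm's random bits. Answer every query as if $y$ were a fair coin independent of $x$. The resulting queries $\psi$ and output $\widehat H$ do not depend on $V$, and we may clip $\widehat H$ to $[0,1]$. Consider the $T+1$ functions $\psi(\cdot,1)-\psi(\cdot,0)$ and $2\widehat H-1$. Each such function $u$ satisfies $|u|\le1$. If $\sigma_V$ is the sign of $\langle u,f_V\rangle_{\mathcal X}$, then
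$$
\mathbb E_V|\langle u,f_V\rangle_{\mathcal X}|\le\|\mathbb E_V\sigma_Vf_V\|_{\mathcal X}\le\big(\mathbb E_{V,V'}|\langle f_V,f_{V'}\rangle_{\mathcal X}|\big)^{1/2}.
$$
By Jensen's and Markov's inequalities, all $T+1$ inner products are at most $\alpha$ in absolute value, except with probability $(T+1)\sqrt\chi/\alpha$. In that case the answers are valid for $H_V$, and
$$
\|\widehat H-H_V\|_{\mathcal X}^2\ge\|f_V\|_{\mathcal X}^2-\langle2\widehat H-1,f_V\rangle_{\mathcal X}\ge\|f_V\|_{\mathcal X}^2-\alpha .\qquad∎
$$

*Proof of Corollary 2.* Part (a) follows from Theorem 1 and $\zeta(m)\le m^{-1/2}$.

For (b), take $K=4m+1$, $d=16K$ and $\epsilon=1/(8K^2)$. We may assume $\alpha\le\epsilon/2$, since a smaller tolerance only helps the algorithm. For $t\le1/2$ we have $(1-t/2)^4\le1-t$, so $\chi\le q(m)+(3/4)^K$. Along a sequence of values of $m$, this is smaller than every inverse polynomial. By Theorem 2(b), the error then exceeds $\epsilon$ with probability tending to one. ∎

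### E. Proof of Theorem 3

In this subsection, constants may depend on $B$ and $\Delta$. Put
$$
k=\lceil C_1\log R\rceil,\qquad r=2k+1,\qquad\eta=K(1-\Delta)^k .
$$
Call a quantity *moderate* if it is at most $(Re^{\sqrt r})^{C}$ with $C$ independent of $C_1$. Such a quantity is $R^{O(\sqrt{C_1})}$, whereas $\eta\le R^{1-\Delta C_1}$. We choose $C_1$ so large that $1/\eta$ exceeds each of the finitely many moderate quantities that occur below.

Let $\Gamma=3d/\sqrt\delta$. By (7) and Markov's inequality, if $L\ge R^C$ with $C$ large, then with probability at least $1-\delta$,
$$
\mathsf D\le\xi^2=2^{-18r}\qquad\text{and}\qquad\mathbb E_{\mathcal X}\|x\|^4\le\Gamma^2 .
$$
Fix such a mixture. Note that also $\mathbb E_\gamma\|x\|^4\le\Gamma^2$.

**Step 1: the tensor.** Let $s_j=\|w_j^*\|$. Since the centers are zero, every $F_{l,r}$ equals
$$
F=\frac1K\sum_j\kappa(s_j)u_j^{\otimes r}.
$$
We have $q(12r)=2^{-12r}$ and $p_{M,r}=\binom Mr2^{-M}\le2^r(3/4)^M$. So the right side of (9) is at most $84r\,2^{-6r}+2^{-3.9r}$. By Lemmas 1 and 3, $L^{-1}\sum_lQ_{l,r}$ is within $\mathsf D$ of $2^{-r/2}F$. Hence, with probability at least $1-\delta/2$,
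$$
\|\widehat F-F\|\le2^{-r}\le\eta .
$$

The function $\kappa$ is odd, and $|\kappa|,|\kappa'|\le1$. By (11), for $s>0$,
$$
(-1)^k\kappa(s)=\int_0^\infty\frac{\omega^re^{-\omega^2/2}}{\sqrt{r!}}\cdot\frac{d\omega}{s\sinh(\pi\omega/s)} .
$$
The second factor is positive. Its derivative in $s$ is $(v\cosh v-\sinh v)/(s\sinh v)^2$ with $v=\pi\omega/s$, which is also positive. On $[\sqrt r,\sqrt r+1]$, the first factor is at least $cr^{-1/4}$ by Stirling's formula. Restricting the integral to this interval shows that, for $1/B\le s\le B$,
$$
\min\{|\kappa(s)|,\ |\kappa(s)|/s,\ |\kappa'(s)|\}\ge\kappa_0:=e^{-C\sqrt r}. \tag{13}
$$

**Step 2: the initialization.** Contracting the middle index of $F$ with $g$ gives
$$
\sum_j\lambda_ju_j^{\otimes k}(u_j^{\otimes k})^\top,\qquad\lambda_j=\kappa(s_j)\,g^\top u_j/K .
$$
The $K^2$ variables $\lambda_j$ and $\lambda_i\pm\lambda_j$ ($i<j$) are centered Gaussians with standard deviation at least $\kappa_0\sqrt\Delta/K$. With probability at least $1-\delta/4$, all of them exceed $\lambda_0=\delta\kappa_0\sqrt\Delta/(8K^3)$ in absolute value, and $\|g\|^2\le8d/\delta$.

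The Gram matrix of the vectors $u_j^{\otimes k}$ is within $\eta$ of the identity. By the polar decomposition, the matrix with these columns is within $\eta$ of one with orthonormal columns $\tilde u_j$. Hence
$$
\Big\|Y-\sum_j\lambda_j\tilde u_j\tilde u_j^\top\Big\|\le4\eta\|g\| .
$$

Wedin's theorem [25] states that if a singular value is at distance at least $\lambda_0$ from zero and from all the others, then a perturbation of norm $e\le\lambda_0/4$ moves its singular vectors by $O(e/\lambda_0)$, up to sign. Apply it to $Y$, and then to the reshaped vectors, which are close to the rank-one matrices $\pm u_j(u_j^{\otimes(k-1)})^\top$. After a permutation, $\|\hat u_j-\sigma_ju_j\|$ is at most $\eta$ times a moderate quantity, for some signs $\sigma_j$.

The same kind of bound holds for $|K\langle\widehat F,\hat u_j^{\otimes r}\rangle-\kappa(\sigma_js_j)|$. Indeed, the other neurons contribute at most $\eta$ to $K\langle F,u_j^{\otimes r}\rangle$, and $u\mapsto u^{\otimes r}$ is $r$-Lipschitz on the sphere. By (13), it also holds for $|\hat s_j-\sigma_js_j|$. Inverting $\kappa$ to accuracy $\eta$ suffices, which takes polynomial time by quadrature and bisection. The signs cancel in $\hat s_j\hat u_j$. After relabeling the neurons, $\|W_0-W^*\|_F$ is therefore at most $\eta$ times a moderate quantity.

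**Step 3: curvature at the teacher.** Let $V=[v_1,\dots,v_K]$ with $\|V\|_F=1$, and let $\partial_VH$ be the derivative of $H(W;\cdot)$ at $W^*$ in direction $V$. Its order-$r$ Hermite tensor under $\gamma$ is $K^{-1}\sum_jD_j$, where
$$
D_j=\kappa'(s_j)(u_j^\top v_j)\,u_j^{\otimes r}+\frac{\kappa(s_j)}{s_j}\sum_{i=1}^ru_j^{\otimes(i-1)}\otimes v_j^\perp\otimes u_j^{\otimes(r-i)}
$$
and $v_j^\perp$ is the part of $v_j$ orthogonal to $u_j$. These $r+1$ terms are orthogonal, so $\|D_j\|\ge\kappa_0\|v_j\|$ by (13). For $i\ne j$,
$$
|\langle D_i,D_j\rangle|\le B^2(r+1)^2(1-\Delta)^{r-2}\|v_i\|\|v_j\| .
$$
The cross terms sum to at most $B^2(r+1)^2\eta\le\kappa_0^2/2$. Thus $\|\partial_VH\|_\gamma\ge\kappa_0/(2K)$.

To pass from $\gamma$ to $\mathcal X$, take the difference quotient of $H(W;\cdot)$ in direction $V$ with step $\sqrt\xi$. It is a network with total output weight $2/\sqrt\xi$, and it differs from $\partial_VH$ by at most $\sqrt\xi\|x\|^2$. By Lemma 3, its norms under $\gamma$ and $\mathcal X$ differ by at most $2\sqrt{\mathsf D/\xi}\le2\sqrt\xi$. Since $\sqrt\xi\le\eta$,
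$$
\|\partial_VH\|_{\mathcal X}\ge\frac{\kappa_0}{2K}-2(\Gamma+1)\sqrt\xi\ge\lambda:=\frac{\kappa_0}{4K}. \tag{14}
$$

**Step 4: gradient descent.** Now let $V=W-W^*$ and $H_W=H(W;x)$. The gradient of the cross-entropy loss on one sample is
$$
\frac{H_W-y}{H_W(1-H_W)}\,\nabla H_W .
$$
Since $\phi'=\phi(1-\phi)$, concavity gives $\|\nabla H_W\|_F\le\|x\|H_W(1-H_W)$. The sample gradient therefore has norm at most $\|x\|$. The population gradient $\mathcal G(W)$ satisfies $\|\mathcal G(W)\|_F\le\mathbb E[|H_W-H_{W^*}|\,\|x\|]\le\Gamma\|V\|_F$.

By Taylor's theorem, $\langle\nabla H_W,V\rangle$ is within $\|x\|^2\|V\|_F^2$ of both $H_W-H_{W^*}$ and $\partial_VH$. Suppose $\|V\|_F\le\rho_0:=\lambda^2/(4\Gamma^{3/2})$. Using (14) and $H_W(1-H_W)\le1/4$, we get
$$
\langle\mathcal G(W),V\rangle\ge4\big(\lambda\|V\|_F-\Gamma\|V\|_F^2\big)^2-\Gamma^{3/2}\|V\|_F^3\ge\lambda^2\|V\|_F^2 .
$$
A population gradient step of size $\lambda^2/\Gamma^2$ thus multiplies $\|V\|_F$ by at most $1-\lambda^4/(2\Gamma^2)$.

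Run $T=\lceil R^C\log(2/\epsilon)\rceil$ steps with batches of size $n_2$. With probability at least $1-\delta/4$, every batch gradient is within $e=\sqrt{4T\Gamma/(\delta n_2)}$ of its mean. Choose $n_2$ so that $2e/\lambda^2\le\min(\epsilon,\rho_0)/2$. Since $1/\rho_0$ is moderate, Step 2 gives $\|W_0-W^*\|_F\le\rho_0/2$. By induction, all iterates stay within distance $\rho_0$ of $W^*$, and
$$
\|W_i-W^*\|_F\le\Big(1-\frac{\lambda^4}{2\Gamma^2}\Big)^i\frac{\rho_0}2+\frac{2e}{\lambda^2}.
$$
The quantities $1/\xi$, $1/\lambda$ and $\Gamma$ are all polynomial in $R$, which gives the stated rate and sample size. ∎

### F. Proof of Proposition 1

The algorithms use the mixture only for the tags, the companions, the variances and the final posterior average.

For two inputs from one component, $\|x-x'\|^2$ is stochastically at most $\frac32\chi_d^2$. For inputs from different components $l$ and $l'$, averaged over the draw of the mixture, $x-x'\sim\mathcal N(c_l-c_{l'},2I_d)$. In that case $\|x-x'\|^2$ is stochastically at least $2\chi_d^2$. Comparing the squared distance with $7d/4$ therefore errs with probability at most $e^{-cd}$.

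For all but a $\delta$ fraction of mixtures, the error probability for a random pair is then at most $e^{-cd}/\delta$. By the assumption on $d$, with probability $1-O(\delta)$ this test groups $\mathrm{poly}(n)$ training inputs correctly. It also assigns all but an $\epsilon$ fraction of test inputs to the correct group. We use the groups as tags, use unused members of a group as companions, and predict with $\widehat H_l$ on group $l$.

In Theorem 3 the variances are known. In Theorem 1, polynomially many within-group distances estimate every $\sqrt{t_l}$ to relative error $\xi/(10m)$. This multiplies $J_r$ by a factor within $\xi/5$ of one. Then (10) holds with $2\xi$ in place of $\xi$, and the rescaling at prediction time changes the functions $\widetilde H_l$ by $O(\xi)$ in root mean square. The proof of Theorem 1 gives error $O(\epsilon)$. ∎

## VI. Conclusion

Under a typical Gaussian mixture with enough components and well-spread variances, every teacher of the form (2) can be learned in polynomial time from i.i.d. samples. Among unimodal variance profiles, the decay of $\mathbb E(1-t)^m$ decides exactly when statistical query algorithms can achieve this. With equal variances, random means already allow the recovery of arbitrarily wide sigmoid teachers with separated weights.

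The polynomial exponents are large, the predictor in Theorem 1 is not itself a one-hidden-layer network, and the lower bounds concern only statistical queries. One open question is whether logarithmically many random means suffice for a smooth teacher fixed in advance. Another is whether gradient descent from a random initialization benefits from the mixture in the same way.
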